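\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\DeclareMathOperator*{\Ex}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\UL}{U_{\mathrm L}}
\newcommand{\UP}{U_{\mathrm P}}

\title{Accurate Cloning is as Hard as Learning\\ for Black-Box Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative to oracles, some quantum states can be cloned efficiently but not learned efficiently. We ask whether standard cryptographic assumptions can give such a separation, and we show that black-box proofs cannot when the cloner is accurate.

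Suppose that a reduction bases the hardness of learning a keyed class of states on a game-based assumption, such as learning with errors or indistinguishability obfuscation. Suppose also that it treats both the learner and the hypothesis as black boxes. It may query them in superposition, run them backwards, and use complexity leveraging. We prove that the same assumption then rules out efficient $t\to t+1$ cloning with negligible error against polynomial-time distinguishers, whenever the learner's success is judged by an efficient test. For pure states, it rules out efficient $t\to 2t$ cloning with small constant error. Likewise, unless the assumption is false, no such reduction proves the security of quantum fire that can be cloned for an arbitrary polynomial number of generations.

The proof turns any cloner that can be iterated into an inefficient learner whose unitary implementation has an efficient stateful simulation. We also find a way past the barrier: relative to a unitary oracle, a single query to the complex conjugate of the hypothesis circumvents it.
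\end{abstract}

\tableofcontents

\section{Introduction}

A set of pure states can be copied perfectly only if its members can be told apart perfectly~\cite{WZ82,Die82}. For perfect procedures, cloning and learning are therefore the same task. The agreement often survives when we allow errors and count copies. It holds for the class of all pure states~\cite{Wer98}, and Bansal, Caro and Mahajan~\cite{BCM26} recently proved that both tasks take $\Theta(n)$ copies for $n$-qubit stabilizer states. Further structured classes are treated in~\cite{HLVG26}.

Running time behaves differently. A cloner supplies enough copies for tomography, but tomography takes exponential time. Fefferman, Ghosh, Sinha and Yuen~\cite{FGSY25} accordingly proposed computational no-cloning and no-learning as two separate assumptions, and~\cite{BCM26} ask whether the tasks can be separated when the clones only have to fool polynomial-time distinguishers.

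States that can be cloned efficiently, but cannot be efficiently turned into a classical description and rebuilt from it, are called \emph{quantum fire}~\cite{BNZ25}. They exist relative to a unitary oracle~\cite{NZ24} and relative to a classical oracle~\cite{CGS25}; see also~\cite{CCHY26}. Without oracles, Casper, Nehoran and Sattath~\cite{CNS26} build fire from one-shot signatures. Under the standard form of that assumption, their scheme is secure for logarithmically many generations of cloning. An exact clone, however, can be cloned again without any such limit. This leaves the computational form of the central question of~\cite{BCM26}:
\begin{center}
\textit{Can standard assumptions show that efficient cloning is easier than efficient learning?}
\end{center}

We show that, for accurate cloners, black-box reductions cannot show this. The result holds for every assumption that can be written as a game, even with an inefficient challenger. In the other direction, it converts black-box hardness proofs for learning into no-cloning theorems. We also identify an operation that a classical description allows and a supply of clones does not, and we show that it gets past the barrier relative to an oracle.

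\subsection{Framework}

Formal definitions are in Section~\ref{sec:defs}.

\paragraph{Learning.}
A learner measures copies of a state and outputs a classical hypothesis. A second procedure, the \emph{preparer}, builds a state from that hypothesis. Learning is thus improper. The proper version would make our question trivial: for a one-way function $f$, the state $\ket{f(k)}$ is easy to copy although a key for it is hard to find. In the language of quantum fire, learner and preparer are the sender and receiver of a \emph{telegraphing} attack.

\paragraph{Black-box reductions.}
A \emph{game assumption} says that no efficient adversary beats a given threshold against a given challenger. This includes all falsifiable assumptions. Since the challenger may be inefficient, it also includes indistinguishability obfuscation, where the challenger must check that two circuits are equivalent.

\begin{definition}[Black-box reduction -- Informal]
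A black-box reduction wins the game when given oracle access to any successful learner and preparer, efficient or not. It may apply their unitaries and the inverses, controlled and on arbitrary inputs, and it holds all of their workspace.
\end{definition}

Such a reduction uses a hypothesis only through the preparer, like the strongly black-box reductions of~\cite{ABX08}. The usual proof that pseudorandom states are hard to learn is of this kind: it prepares the hypothesis and runs a swap test against a fresh copy. The reduction does not receive the complex conjugates of the unitaries, or advice that depends on them.

\subsection{Overview of the Main Results}

Table~\ref{tab:overview} lists the settings that we cover.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{States} & \textbf{Efficient cloner} & \textbf{Result}\\
\hline
Mixed, with efficient tests & $t\to t+1$, negligible computational error & Theorem~\ref{thm:lift}\\
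\hline
Pure & $t\to 2t$, small constant error & Theorem~\ref{thm:lift}\\
\hline
Quantum fire & any polynomial number of generations & Theorem~\ref{thm:fire}\\
\hline
\end{tabular}
\caption{In each setting, a black-box proof that learning is hard breaks the game assumption on which it is based.}
\label{tab:overview}
\end{table}

\begin{theorem}[Cloning versus learning -- Informal]\label{thm:main}
Fix a game assumption, with polynomial or subexponential security.
\begin{enumerate}
\item \textbf{Mixed states:} Suppose that a black-box reduction shows a keyed class to be hard to learn, with success judged by an efficient test. Then the assumption rules out, for every polynomial $t$, efficient $t\to t+1$ cloning with negligible error against polynomial-time distinguishers.
\item \textbf{Pure states:} Suppose that a black-box reduction shows a keyed class of pure states to be hard to learn to some constant fidelity $\gamma<1$. Then the assumption rules out, for every polynomial $t$, efficient $t\to2t$ cloning with error below a constant that depends only on $\gamma$.
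\item \textbf{Quantum fire:} If the assumption is true, no black-box reduction from it proves untelegraphability for a scheme whose flames stay valid for every polynomial number of generations. The flames may grow polynomially with the generation, and verification may be secret.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} does not say that an efficient cloner yields an efficient learner, which is false relative to the oracles above. It says that a suitable learner gives a reduction nothing that the cloner does not. Point 3 shows that some bound on the number of generations, as in~\cite{CNS26}, is unavoidable for black-box proofs.

Our second result shows that the restriction on reductions matters. A circuit that prepares $\ket\psi$ can be conjugated gate by gate to prepare $\ket{\bar\psi}$. A cloner offers no such operation.

\begin{theorem}[Conjugate queries -- Informal]\label{thm:conj-informal}
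Relative to a random unitary oracle that is closed under conjugation, there is a perfectly clonable class of pure states that is hard to conjugate. This falsifiable assumption implies that the class is hard to learn, by a reduction that queries the conjugate of the preparer once.
\end{theorem}

Theorem~\ref{thm:main} holds relative to this oracle too, so the conjugate query cannot be avoided. We prove Theorem~\ref{thm:main} in Sections~\ref{sec:learner} and~\ref{sec:lift}, and Theorem~\ref{thm:conj-informal} in Section~\ref{sec:conj}.

\subsection{Techniques}

\paragraph{A simulatable learner.}
We follow the simulatable-attack method of Gentry and Wichs~\cite{GW11}, in the form that Wichs~\cite{Wic13} developed for two-stage adversaries. We build an inefficient learner and a preparer that share only the hypothesis. We then imitate both by one efficient machine with quantum memory. The machine keeps its input, returns a random label, and later answers that label with clones.

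This works because distant descendants of a state are classical. That cloning tends to measurement was shown in~\cite{BA06}, and we use the quantitative argument of Brand\~ao, Piani and Horodecki~\cite{BPH15}. It needs exponentially many clones. A cloning tree of polynomial depth has that many leaves, yet any few of them can be computed efficiently.

\paragraph{Superposition and inverse queries.}
The main difficulty is that a reduction can test a prepared state, undo the preparation, and then undo the measurement. The simulator must reproduce the resulting disturbance. Other recent barriers in quantum cryptography restrict the class of reductions~\cite{BMM26}.

We instead design a learner that is easy to purify, in the style of compressed and path-recording oracles~\cite{Zha19,MH25}. After purification, each label points to a hidden cell that holds the measurement outcome coherently. We replace that outcome by program states for the preparer~\cite{JLS18,GZ25}. The random purification channel~\cite{TWZ25} makes these from leaves of the tree. Continuity of Stinespring dilations~\cite{KSW08} shows that the replacement remains undetectable when it is run backwards.

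\paragraph{Constant error.}
A constant error would accumulate along a path of the tree. For pure states we prevent this with a majority gate made from swap tests, used as in von Neumann's restoring organ~\cite{vN56}. Error suppression by symmetrization goes back to~\cite{BBD97}. In our setting, the faulty cloner also has to supply the redundancy.

\subsection{Directions for Future Work}

\paragraph{Few generations.}
For $n$-qubit flames and polynomial-time reductions, our learner needs $O(n+\log\lambda)$ generations, where $\lambda$ is the security parameter. We do not know whether the barrier begins just above the logarithmic bound of~\cite{CNS26}.

\paragraph{Conjugation without oracles.}
Is there an efficiently clonable class that is hard to conjugate under a standard assumption? With a perfect cloner, it would give quantum fire with no bound on the generations.

\paragraph{Weaker cloners.}
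Our results do not cover $t\to t+1$ cloning with constant error, or constant-error doubling of mixed states.

\section{Notation and Preliminaries}

We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_1$ for the trace norm, and $\norm\cdot_\diamond$ for the diamond norm. ``Efficient'' means computable by quantum circuits of size $\poly(\lambda)$.

\subsection{Learners, Cloners and Reductions}\label{sec:defs}

A \emph{keyed class} $\mc S=(\mc S_\lambda)_\lambda$ has at most $2^{\poly(\lambda)}$ states on $\poly(\lambda)$ qubits. Public classical data is part of the state. Each $\rho\in\mc S_\lambda$ comes with a test on $m=\poly(\lambda)$ registers. The class is \emph{efficiently tested} if these tests are efficient and accept $\rho^{\otimes m}$ with probability $1-o(1)$, uniformly in $\rho$. It is \emph{pure} if all states are pure, $m=1$, and the test is the projector onto $\rho$, which need not be efficient.

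\begin{definition}[Learner]
A learner is a pair of unitaries $(\UL,\UP)$. To learn, apply $\UL$ to the input and to ancillas in the zero state, and measure designated qubits to obtain a hypothesis. To prepare, apply $\UP$ to the hypothesis and to fresh zero ancillas, and output designated qubits. The learner \emph{$\gamma$-learns} $\mc S_\lambda$ from $t$ copies if, for every $\rho\in\mc S_\lambda$, learning once from $\rho^{\otimes t}$ and preparing $m$ times passes the test with probability at least $\gamma$.
\end{definition}

\begin{definition}[Cloner]
A channel $\Lambda$ is a $t\to t'$ cloner with error $\eta$ if $\frac12\norm{\Lambda(\rho^{\otimes t})-\rho^{\otimes t'}}_1\le\eta$ for all $\rho\in\mc S_\lambda$. It has \emph{negligible computational error} if efficient circuits distinguish these two states with only negligible advantage. As in~\cite{BCM26}, the distinguisher knows the state: it may depend on $\rho$ and use further copies of $\rho$.
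\end{definition}

A \emph{splitter} is a sequence of circuits $C_0,C_1,\dots$, where $C_j$ is a channel from $\mc H_j=(\mathbb C^2)^{\otimes n_j}$ to $\mc H_{j+1}\otimes\mc H_{j+1}$. Applying $C_0$ to an input, then $C_1$ to both outputs, and so on, produces a binary tree. Its registers at depth $j$ form \emph{generation} $j$.

\begin{definition}[Quantum fire]\label{def:fire}
A fire scheme consists of a generator, a verifier, and a splitter in which $C_j$ has size $\poly(\lambda,j)$. The generator outputs a flame in $\mc H_0$, which includes all public parameters, and a register for the verifier. The scheme is \emph{unbounded} if, for every polynomial $T$, a uniformly random register of generation $T$ passes verification with probability $1-o(1)$. A learner \emph{$\gamma$-telegraphs} the scheme if learning from the flame and preparing once passes verification with probability at least $\gamma$.
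\end{definition}

A scheme that maps $\ket\psi$ to $\ket\psi\ket\psi$ up to negligible error is unbounded.

A \emph{game} $G$ consists, for each $\lambda$, of an interactive quantum challenger of unrestricted complexity and a threshold. The \emph{advantage} of an adversary is its winning probability minus the threshold. Fix a budget $B$ with $\lambda\le B(\lambda)\le2^{\poly(\lambda)}$. We call $G$ \emph{$B$-broken} if circuits of size $\poly(B)$ have advantage $1/\poly(B)$ for all large $\lambda$. The choice $B=\lambda$ gives polynomial security, and larger budgets model complexity leveraging.

\begin{definition}[Black-box reduction]\label{def:red}
Let $\gamma\in(0,1)$ be a constant. There is a \emph{$B$-bounded black-box reduction} from $G$ to $\gamma$-learning $\mc S$ if some constant $c$ has the following property. For every layout of the learner's registers, with $\ell=\poly(\lambda)$ qubits in total, and for all large $\lambda$, there is an oracle circuit of size at most $(B\ell)^c$. This circuit has advantage at least $(B\ell)^{-c}$ in $G$ whenever its oracle is a learner with that layout that $\gamma$-learns $\mc S_\lambda$. Its queries are controlled applications of $\UL^{\pm1}$ and $\UP^{\pm1}$. Reductions to $\gamma$-telegraphing are defined in the same way.
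\end{definition}

A reduction that also handles average-case learners, or learners with inverse-polynomial success probability, satisfies this definition.

\subsection{Tools}

For a unit vector $v$ on $n$ qubits, define
\begin{equation}
\ket{\xi_v}=\tfrac1{\sqrt2}\big(\ket0\ket{0^n}-\ket1\ket v\big),\qquad R_v=I-2\proj{\xi_v}.
\end{equation}
The reflection $R_v$ exchanges $\ket0\ket{0^n}$ and $\ket1\ket v$.

\begin{fact}[Reflections from copies~\cite{JLS18}]\label{fact:refl}
Let $O_{\rm sym}=I-2\Pi_{\rm sym}$, where $\Pi_{\rm sym}$ projects onto the symmetric subspace of $M+1$ registers. For every unit vector $\xi$ and every vector $y$,
\begin{equation}
\big\lVert O_{\rm sym}(\xi^{\otimes M}\otimes y)-\xi^{\otimes M}\otimes(I-2\proj\xi)y\big\rVert\le2\norm y/\sqrt M.
\end{equation}
\end{fact}
Indeed, the difference vanishes for $y=\xi$, and $\norm{\Pi_{\rm sym}(\xi^{\otimes M}\otimes y)}^2=\norm y^2/(M+1)$ for $y\perp\xi$. The unitary $O_{\rm sym}$ has circuits of size polynomial in the number of its qubits~\cite{BBD97}.

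\begin{fact}[Random phases, cf.~\cite{GZ25,TWZ25}]\label{fact:phase}
A circuit of size $\poly(M,n)$ maps $\proj v^{\otimes M}$ to $\Ex_\theta\proj{\xi_{e^{i\theta}v}}^{\otimes M}$ for every $v$, where $\theta$ is a uniform phase.
\end{fact}
The average removes coherence between different Hamming weights of the $M$ flag qubits. So the circuit measures the Hamming weight of $\ket+^{\otimes M}$, moves that many copies of $v$ into the flagged positions, and discards the other copies.

\begin{fact}[Random purification~\cite{TWZ25}]\label{fact:pur}
A circuit of size $\poly(M,n,\log(1/\eta))$ maps $\sigma^{\otimes M}$, for every $n$-qubit state $\sigma$, to within $\eta$ in trace norm of $\Ex_W\proj{\phi_W}^{\otimes M}$. Here $\phi_W=(I\otimes W)\phi$, where $\phi$ is any $2n$-qubit purification of $\sigma$ and $W$ is Haar random.
\end{fact}

\begin{fact}[Continuity of dilations~\cite{KSW08}]\label{fact:ksw}
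For $i=1,2$, let $J_i:\mc H\to\mc P\otimes\mc Z_i$ be a Stinespring isometry of a channel $\mc N_i$ from $\mc H$ to $\mc P$. There are isometries $W_i$ from $\mc Z_i$ into a common space $\mc Z$ such that $\norm{(I\otimes W_1)J_1-(I\otimes W_2)J_2}^2\le\norm{\mc N_1-\mc N_2}_\diamond$.
\end{fact}

The last tool is a form of the main theorem of~\cite{BPH15}. Appendix~\ref{app} proves it with the constants that we use.

\begin{lemma}\label{lem:bph}
Consider a channel from $n$ qubits to $K$ registers of the same finite dimension, and let $\Phi$ be the average of its $K$ marginal channels. There is a measure-and-prepare channel $\mc F$ with finitely many outcomes such that $\norm{\Phi-\mc F}_\diamond\le2^{4n}/\sqrt K$.
\end{lemma}

\section{A Simulatable Learner}\label{sec:learner}

Fix an arbitrary splitter and an integer $\kappa\ge1$. Set
\begin{equation}
r=6\kappa+30,\qquad T=8n_r+3r,\qquad\delta=2^{-r},\qquad d=2^{n_0},\qquad H=(d/\delta)^5.
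\end{equation}
Let $\mc T_m$ be the channel that outputs the registers at $m$ independent uniformly random nodes of depth $T$. If two of these nodes have the same ancestor at depth $r$, it outputs a fixed state instead. Only nodes on the $m$ chosen paths have to be split, so $\mc T_m$ applies the splitter at most $mT$ times.

An \emph{experiment with $m$ outputs} consists of a state on $\mc H_0$ and a reference system, together with a test on the reference and $\mc H_T^{\otimes m}$. We can run it with $\mc T_m$, or with a learner that learns once and prepares $m$ times.

\begin{theorem}[Simulatable learner]\label{thm:sim}
There is a distribution over learners on $O(n_0+n_T+\kappa)$ qubits, with input $\mc H_0$ and output $\mc H_T$, that has two properties.
\begin{enumerate}
\item Fix an experiment with $m\le2^\kappa$ outputs. With probability at least $1-\exp(-2^\kappa)$ over the learner, the acceptance probabilities with the learner and with $\mc T_m$ differ by at most $2^{-\kappa}$.
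\item Let $q\ge1$ and $\epsilon\in(0,1)$ satisfy $q/\epsilon\le2^\kappa$. There is a stateful simulator that no $q$-query algorithm distinguishes from the random learner with advantage greater than $\epsilon$. Its size is polynomial in $q$, $1/\epsilon$, $T$ and the sizes of $C_0,\dots,C_{T-1}$.
\end{enumerate}
\end{theorem}

The theorem assumes nothing about the quality of the splitter, so it also covers malformed queries. The distinguishing algorithm is computationally unbounded.

\subsection{Construction of the Learner}

\begin{lemma}\label{lem:mp}
There are a finitely supported random variable $z$, unit vectors $u_z\in\mc H_0$ and states $\sigma_z$ on $\mc H_T$ such that $d\Ex_z\proj{u_z}=I$ and, for all $m\ge1$,
\begin{equation}
\norm{\mc T_m-\mc E_m}_\diamond\le m^2\delta,\qquad\text{where}\quad\mc E_m(\rho)=d\Ex_z\big[\bra{u_z}\rho\ket{u_z}\,\sigma_z^{\otimes m}\big].
\end{equation}
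\end{lemma}

\begin{proof}
Let $\Phi$ map a register of generation $r$ to a random descendant in generation $T$. There are $2^{8n_r+2r}$ such descendants, so Lemma~\ref{lem:bph} gives $\mc F$ with $\norm{\Phi-\mc F}_\diamond\le\delta$. Say that $\mc F$ prepares $\tau_y$ on outcome $y$.

Measure the input by computing all of generation $r$ and applying the measurement of $\mc F$ at each node $w\in\{0,1\}^r$. To the list of outcomes $(y_w)_w$, assign the state $\sigma=\Ex_w\tau_{y_w}$. Preparing $\sigma^{\otimes m}$ amounts to choosing independent nodes $w_1,\dots,w_m$ and preparing $\bigotimes_i\tau_{y_{w_i}}$. If the nodes are distinct, this applies $\mc F^{\otimes m}$ to their registers, whereas $\mc T_m$ applies $\Phi^{\otimes m}$. The two channels therefore differ by at most $2\binom m2\delta+m\delta=m^2\delta$.

Finally, refine the POVM into rank-one elements and write them as $d\Pr[z]\proj{u_z}$.
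\end{proof}

Let $\omega=(z,W)$, where $W$ is an independent Haar-random unitary on $\mc H_T$, and let $\Omega$ be the resulting probability space. Put $u_\omega=u_z$. Let $\phi_\omega\in\mc H_T\otimes\mc H_T$ be a fixed purification of $\sigma_z$ with $W$ applied to the second factor.

The unitary $\UL$ acts on $1+\log_2H$ qubits. We identify $x\in\mc H_0$ with $\ket0\ket x\ket{0\cdots0}$. We call the $H$ basis states with first bit $1$ \emph{labels} and denote them by $\ket h$. The unitary $\UP$ acts on the same qubits and on $\mc Y=\mathbb C^2\otimes\mc H_T\otimes\mc H_T$.

\begin{algorithm}[h]
\caption{Sampling the learner}
1. For each label $h$, independently draw $\omega_h\in\Omega$ and $s_h\in\{0,\pm1\}$, where each nonzero value of $s_h$ has probability $\delta/2$.

2. Put $V=\sqrt{d/(\delta H)}\,\sum_hs_h\ket h\bra{u_{\omega_h}}$ and $\UL=\exp\big(\frac\pi2(V-V^\dagger)\big)$. The hypothesis is the outcome of measuring all qubits.

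3. Let $\UP$ apply $R_{\phi_{\omega_h}}$ to $\mc Y$ if the hypothesis is a label $h$ with $s_h\ne0$, and the identity otherwise. The output is the first factor $\mc H_T$ of $\mc Y$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sim}, point 1]
On $\mc H_0$, the matrix $V^\dagger V$ is the average of the $H$ independent matrices $(d/\delta)s_h^2\proj{u_{\omega_h}}$, which have mean $I$. Now evaluate the acceptance probability of the experiment with $V$ in place of $\UL$. The result $p_V$ is an average of $H$ independent variables in $[0,d/\delta]$. Its mean is the acceptance probability $p_{\mc E}$ with $\mc E_m$.

Apply Hoeffding's inequality to $p_V$ and to the real and imaginary parts of the entries of $V^\dagger V$. All of them are within $\delta/(2d)$ of their means, except with probability at most
\begin{equation}
2(2d^2+1)\exp\Big(-\frac{H\delta^4}{8d^4}\Big)=(4d^2+2)\exp(-d\,2^{r-3})\le\exp(-2^\kappa).
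\end{equation}
In that case every singular value $x$ of $V$ on $\mc H_0$ satisfies $|x-1|\le|x^2-1|\le\delta$. The unitary $\UL$ rotates the corresponding right singular vector towards the left one by the angle $\pi x/2$. Hence $\norm{\UL-V}\le(\pi/2+1)\delta\le3\delta$ on $\mc H_0$, and the true acceptance probability is within $9\delta$ of $p_V$. By Lemma~\ref{lem:mp}, it is within $(10+m^2)\delta\le2^{-\kappa}$ of the acceptance probability with $\mc T_m$.
\end{proof}

\subsection{Hidden Cells}

We compare the random learner with stateful oracles of the following kind.

\begin{definition}[Cell system]
A cell system $(\mc K,J,O)$ consists of a Hilbert space $\mc K$, an isometry $J:\mc H_0\to\mc K$, and a self-inverse unitary $O$ on $\mc K\otimes\mc Y$. Its oracle keeps one cell $\mathbb C\ket\varnothing\oplus\mc K$ for each label. All cells start in the empty state $\ket\varnothing$.

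Let $A_h$ map $x\otimes\ket\varnothing_h$ to $(Jx)_h$ for $x\in\mc H_0$. It vanishes if cell $h$ is nonempty or the query is orthogonal to $\mc H_0$. Put
\begin{equation}
A=\frac1{\sqrt H}\sum_h\ket h\otimes A_h,\qquad X=\frac\pi2(A-A^\dagger).
\end{equation}
The oracle answers $\UL^{\pm1}$ by $e^{\pm X}$. It answers $\UP^{\pm1}$ by applying $O$ to cell $h$ and $\mc Y$ if the hypothesis is a label $h$ whose cell is nonempty. Otherwise it does nothing.
\end{definition}

Let $N_h=I-\proj\varnothing_h$, and let $N=\sum_hN_h$ count the nonempty cells. The operator $X$ commutes with $N$ minus the projector onto labels in the query register. So $e^{\theta X}$ raises $N$ by at most one for every real $\theta$. Preparer queries preserve $N$. Thus $N\le q$ throughout the first $q$ queries.

Our first cell system is $\mathsf C_1=(L^2(\Omega),J_1,O_1)$, where $(J_1x)(\omega)=\sqrt d\,\langle u_\omega|x\rangle$ and $O_1$ applies $R_{\phi_\omega}$ pointwise in $\omega$. The map $J_1$ is an isometry by Lemma~\ref{lem:mp}.

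\begin{lemma}\label{lem:real}
For $q\le2^\kappa$, a $q$-query algorithm distinguishes the random learner from the oracle of $\mathsf C_1$ with advantage at most $\pi q\sqrt\delta$.
\end{lemma}

\begin{proof}
Purify the algorithm and the learner's randomness. For each $h$, keep the space of square-integrable functions of $(\omega_h,s_h)$, initially in the constant function $1$. The learner's unitaries act on these spaces as multiplication operators.

Identify $\ket\varnothing$ with the constant function, and identify $f\in L^2(\Omega)$ with the function $\delta^{-1/2}s_hf(\omega_h)$. This embeds a cell of $\mathsf C_1$ isometrically. It suffices to show that the two oracles differ by at most $\pi\sqrt\delta$ on each state reached with the cell oracle.

Consider a preparer query on a label $h$. A nonempty cell is supported on $s_h\ne0$, so the two oracles agree on it. On an empty cell they differ only where $s_h\ne0$, which has probability $\delta$. Different labels give orthogonal blocks. The difference thus has norm at most $2\sqrt\delta$.

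For a learner query, write the multiplication operator $V$ as $H^{-1/2}\sum_h\ket h\otimes V_h$, where $V_h=\sqrt{d/\delta}\,s_h\bra{u_{\omega_h}}$. Under our embedding, $A_h=V_h(I-N_h)$. We use this formula to extend $A$ and $X$ to the whole function space. The embedded cells remain invariant under $X$. The difference $\Gamma=V-A$ satisfies
\begin{equation}
\Gamma^\dagger\Gamma=\frac1H\sum_hN_hV_h^\dagger V_hN_h\le\frac d{\delta H}\,N.
\end{equation}
Let $\Pi_j$ project onto $N\le j$. Each term of $\Gamma^\dagger$ acts on one cell, so $\Gamma^\dagger\Pi_q=\Pi_{q+1}\Gamma^\dagger\Pi_q$. Both $\norm{\Gamma\Pi_q}$ and $\norm{\Gamma^\dagger\Pi_q}$ are therefore at most $\sqrt{(q+1)d/(\delta H)}\le\sqrt\delta$. With $\hat X=\frac\pi2(V-V^\dagger)$, Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
e^{\hat X}-e^X=\int_0^1e^{(1-\theta)\hat X}(\hat X-X)e^{\theta X}\,d\theta.
\end{equation}
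Here $\hat X-X=\frac\pi2(\Gamma-\Gamma^\dagger)$ is applied only to states with $N\le q$. So the query contributes at most $\pi\sqrt\delta$. Inverse and controlled queries obey the same bounds.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $(\mc K,J,O)$ and $(\mc K',J',O')$ be cell systems. Suppose that an isometry $\iota:\mc K\to\mc K'$ satisfies
\begin{equation}
\norm{\iota J-J'}\le\alpha\qquad\text{and}\qquad\norm{(\iota\otimes I)O-O'(\iota\otimes I)}\le\alpha.
\end{equation}
Then $q$ queries distinguish their oracles with advantage at most $\pi q\alpha$.
\end{lemma}

\begin{proof}
Let $\mc I$ apply $\iota$ to every nonempty cell and fix every empty cell. This isometry acts only on the oracle's memory and preserves its initial state. It intertwines preparer queries up to $\alpha$.

For each $h$ we have $\norm{\mc IA_h-A_h'\mc I}\le\alpha$. Since $J^\dagger-J'^\dagger\iota=(\iota J-J')^\dagger\iota$, we also have $\norm{\mc IA_h^\dagger-A_h'^\dagger\mc I}\le\alpha$. A row or column of $H$ blocks of norm at most $\alpha$ has norm at most $\sqrt H\alpha$. Hence $\norm{\mc IX-X'\mc I}\le\pi\alpha$. As in~\eqref{eq:duhamel}, this gives $\norm{\mc Ie^{\pm X}-e^{\pm X'}\mc I}\le\pi\alpha$. Summing over the queries proves the lemma.
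\end{proof}

\begin{lemma}\label{lem:efficient}
Suppose that $\mc K$ consists of qubits, that $J$ appends zero ancillas and applies a unitary circuit of size $s$, and that $O$ has a circuit of size $s$. Then $q$ queries to the oracle of $(\mc K,J,O)$ can be implemented with error $\eta$ in size $\poly(s,q,\log H,1/\eta)$.
\end{lemma}

The proof stores only the nonempty cells. It is in Appendix~\ref{app}.

\subsection{Efficient Simulation}

\begin{proof}[Proof of Theorem~\ref{thm:sim}, point 2]
Let $M=\lceil(8\pi q/\epsilon)^2\rceil$. Then $M\le2^{2\kappa+10}$, so $M^3\delta\le1$. Put $\mc P=\mc Y^{\otimes M}$, and define an isometry $\iota:L^2(\Omega)\to\mc P\otimes L^2(\Omega)$ by
\begin{equation}
(\iota f)(\omega)=f(\omega)\,\ket{\xi_{\phi_\omega}}^{\otimes M}.
\end{equation}
Let $O_{\rm sym}$ act on $\mc P\otimes\mc Y$. Fact~\ref{fact:refl}, applied for each $\omega$, gives
\begin{equation}\label{eq:O}
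\norm{(\iota\otimes I)O_1-O_{\rm sym}(\iota\otimes I)}\le2/\sqrt M.
\end{equation}

The isometry $\iota J_1$ is a dilation, with environment $L^2(\Omega)$, of the channel
\begin{equation}
\mc N_1(\rho)=d\Ex_z\Big[\bra{u_z}\rho\ket{u_z}\,\Ex_W\proj{\xi_{\phi_{(z,W)}}}^{\otimes M}\Big].
\end{equation}
Let $\mc G$ be the circuit of Fact~\ref{fact:pur} with error $\delta$, followed by the circuit of Fact~\ref{fact:phase}. The Haar measure is invariant under multiplication by a phase. So $\mc G(\sigma_z^{\otimes M})$ is within $\delta$ of the inner expectation above, and $\norm{\mc N_1-\mc G\circ\mc E_M}_\diamond\le\delta$.

The channel $\mc N_2=\mc G\circ\mc T_M$ has a circuit of the size claimed in the theorem. By Lemma~\ref{lem:mp},
\begin{equation}
\norm{\mc N_1-\mc N_2}_\diamond\le(1+M^2)\delta\le2/M.
\end{equation}
Purify the circuit for $\mc N_2$ to obtain $J_2:\mc H_0\to\mc P\otimes\mc Z_2$, and let $\mathsf C_2=(\mc P\otimes\mc Z_2,J_2,O_{\rm sym})$. Fact~\ref{fact:ksw} gives isometries $W_1,W_2$ into a common environment $\mc Z$ such that
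\begin{equation}\label{eq:J}
\norm{(I\otimes W_1)\iota J_1-(I\otimes W_2)J_2}\le2/\sqrt M.
\end{equation}

Let $\mathsf C_3=(\mc P\otimes\mc Z,(I\otimes W_2)J_2,O_{\rm sym})$. The unitary $O_{\rm sym}$ does not act on the environments. So Lemma~\ref{lem:compare} applies to $\mathsf C_2$ and $\mathsf C_3$ with $\alpha=0$. By~\eqref{eq:O} and~\eqref{eq:J}, it applies to $\mathsf C_1$ and $\mathsf C_3$ with the isometry $(I\otimes W_1)\iota$ and $\alpha=2/\sqrt M$. The maps $W_1$ and $W_2$ occur only in this analysis and are never computed.

The simulator implements the oracle of $\mathsf C_2$ with error $\epsilon/2$, using Lemma~\ref{lem:efficient}. Together with Lemma~\ref{lem:real}, its total error is at most
\[
\pi q\sqrt\delta+\frac{2\pi q}{\sqrt M}+\frac\epsilon2\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon2=\epsilon.\qedhere
\]
\end{proof}

The simulator uses the splitter only by running its purified circuits forwards and backwards. Theorem~\ref{thm:sim} and its consequences below therefore hold relative to any unitary oracle that is available with control and inverse.

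\section{Cloning versus Learning}\label{sec:lift}

\subsection{Error Reduction for Pure States}

We first turn a cloner with constant error into a splitter whose distant descendants remain accurate.

\begin{theorem}[Error reduction]\label{thm:restore}
Let $a\ge1$ and $b\ge110$ be integers, and let $\Lambda$ be a channel from one register to two. There is a splitter on $3ab$ registers, the same in every generation, that uses $\poly(a,b)$ calls to $\Lambda$, swap tests and register swaps, and has the following property. Let $\Psi$ be any pure state with $\frac12\norm{\Lambda(\Psi)-\Psi^{\otimes2}}_1\le1/(36b^4)$. On input $\Psi^{\otimes3ab}$, the first register at any node of depth $T$ passes the test $\Psi$ with probability at least $1-1/b-T2^{-a/2}$.
\end{theorem}

\begin{proof}
Let $\eta=1/(36b^4)$ and $k=6b^2$. We call $e=I-\Psi$ the projector onto an \emph{error}. Applying $\Lambda$ a total of $k-1$ times maps $\Psi$ to within trace distance $k\eta$ of $\Psi^{\otimes k}$.

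\emph{A majority gate.} The gate has three input registers and makes $k$ clones of each. For every $i\le k$, it runs a swap test on the $i$th clones of inputs 1 and 2. It then chooses six distinct indices at random. If all tests accept, it outputs the clones of input 1 with those indices. Otherwise it outputs those of input 3.

Suppose that at least two inputs equal $\Psi$. At a cost of $3k\eta$, assume that each input equal to $\Psi$ is cloned perfectly. If inputs 1 and 2 equal $\Psi$, the output has no error. Otherwise input 3 equals $\Psi$, so an output error requires all tests to accept.

In that case one register of each tested pair is in the state $\Psi$. The projector $I-\Psi\otimes\Psi$ onto a faulty pair commutes with the swap test. On the pair's other register, acceptance has the POVM element $\Psi+e/2$, and acceptance with a faulty pair has the element $e/2$. The number of faulty pairs times the indicator that all tests accept is therefore represented by the operator $j2^{-j}\le1/2$. Here $j$ counts the errors among the $k$ arbitrary clones. Each pair is chosen with probability $6/k$. So the probability of any output error is at most
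\begin{equation}
3/k+3k\eta=1/b^2.
\end{equation}

Let $Q$ be the POVM element, on the three inputs, of the event that some output has an error. Split the input space into five orthogonal subspaces: no error, a single error in position 1, 2 or 3, and at least two errors. We have bounded $Q$ by $1/b^2$ on each of the first four. The pinching inequality $Q\le5\sum_PPQP$, where $P$ ranges over the five projectors, gives
\begin{equation}\label{eq:gate}
0\le Q\le5/b^2+5(e_1e_2+e_1e_3+e_2e_3).
\end{equation}

\emph{The splitter.} Permute the $3ab$ registers at random and apply the gate to $ab$ disjoint triples. Give three outputs of each gate to each child, and permute the registers of each child at random.

Call a state \emph{good} if it is supported on at most $3a$ errors. Take a good input and fix $a$ of the gates. The probability that all of them have an output error is bounded by the expectation of the tensor product of the right-hand sides of~\eqref{eq:gate}. This operator depends only on the pattern of errors. After the random permutation, any $2i$ given positions all hold errors with probability at most $b^{-2i}$. The expectation is thus at most $(20/b^2)^a$.

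By a union bound, the probability that at least $a$ gates have an output error is at most
\begin{equation}
\binom{ab}a\Big(\frac{20}{b^2}\Big)^a\le\Big(\frac{55}b\Big)^a\le2^{-a}.
\end{equation}
Otherwise each child has fewer than $3a$ errors. By gentle measurement, each child is within trace distance $2^{-a/2}$ of a good state. By induction, a node of depth $T$ is within $T2^{-a/2}$ of a good state. Its registers are in random order, and a random register of a good state has an error with probability at most $1/b$.
\end{proof}

\subsection{From Hardness of Learning to Hardness of Cloning}

\begin{theorem}[Formal Statement of Theorem~\ref{thm:main}, Points 1 and 2]\label{thm:lift}
Let $\mc S$ be a keyed class, and suppose that there is a $B$-bounded black-box reduction from a game $G$ to $\gamma$-learning $\mc S$. Then $G$ is $B$-broken if either of the following holds for some polynomial $t$.
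\begin{enumerate}
\item The class is efficiently tested and has an efficient $t\to t+1$ cloner with negligible computational error.
\item The class is pure and has an efficient $t\to2t$ cloner with error at most $1/(36b^4)$, where $b=\max\{110,\lceil2/(1-\gamma)\rceil\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c$ be the constant of Definition~\ref{def:red}, and choose a polynomial $\kappa\ge\lambda+2c\log_2B$. In each case we first give an efficient splitter for which $\mc T_m$ passes every test of the class with probability at least $(1+\gamma)/2-o(1)$. The test receives the first copy of the state from each output node. Note that $T$ is polynomial in $\lambda$.

In case 1, a node holds $t$ copies, and the splitter applies the cloner $t$ times to obtain $2t$ copies. Then $\mc T_m$ calls the cloner at most $mTt$ times. Replace these calls, from first to last, by the ideal operation that appends a true copy. When a call is replaced, its input and all other live registers are independent true copies. So each replacement changes the acceptance probability of an efficient test negligibly. After the last replacement the outputs are true copies, except with the probability at most $m^2\delta$ that two ancestors coincide. The test thus accepts with probability $1-o(1)$.

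In case 2, apply Theorem~\ref{thm:restore} with $\Psi=\rho^{\otimes t}$ and $a=\lambda$. A node holds $3\lambda bt$ copies. The test accepts with probability at least $1-1/b-T2^{-\lambda/2}$.

Now draw a learner from Theorem~\ref{thm:sim}. It has $\ell=\poly(\lambda)$ qubits. Put $S=(B\ell)^c$, and let $\lambda$ be large. By point 1 of that theorem and a union bound, the learner $\gamma$-learns $\mc S_\lambda$ except with probability $|\mc S_\lambda|\exp(-2^\kappa)\le1/(4S)$. With this random learner, the reduction has advantage at least $3/(4S)$.

The reduction and the challenger together form an algorithm with at most $S$ queries. Our choice of $\kappa$ ensures $4S^2\le2^\kappa$. So point 2 applies with $\epsilon=1/(4S)$. With the simulator in place of the learner, the reduction is a circuit of size $\poly(B)$ with advantage at least $1/(2S)$.
\end{proof}

\subsection{Quantum Fire}

\begin{theorem}[Formal Statement of Theorem~\ref{thm:main}, Point 3]\label{thm:fire}
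If there is a $B$-bounded black-box reduction from a game $G$ to $\gamma$-telegraphing an unbounded fire scheme, then $G$ is $B$-broken.
\end{theorem}

\begin{proof}
Choose $\kappa$ as in the previous proof, and apply Theorem~\ref{thm:sim} to the splitter of the scheme. Since $n_j\le\poly(\lambda,j)$, the numbers $r$, $n_r$, $T$ and $n_T$ are polynomial in $\lambda$. Generation followed by verification is an experiment with one output, and $\mc T_1$ passes it with probability $1-o(1)$. For large $\lambda$, the random learner therefore $\gamma$-telegraphs the scheme except with probability $\exp(-2^\kappa)$. Replacing it by the simulator, exactly as above, breaks $G$.
\end{proof}

The same barrier applies to interactive untelegraphability~\cite{CGS25}, because a reduction for that notion must in particular handle attacks with a single message.

\section{Conjugate Queries}\label{sec:conj}

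For a class of pure states $\{\psi_k\}$, the \emph{conjugation game} is as follows. The challenger sends $\psi_k$ for a uniformly random key $k$, receives a state, and projects it onto $\bar\psi_k$. The threshold is $0$. If the states have efficient preparation circuits, the challenger is efficient, so hardness of the game is a falsifiable assumption.

Suppose that the class has an efficient perfect $1\to2$ cloner. Given a $\gamma$-learner, clone the challenge as often as the learner requires, learn a hypothesis, and prepare with $\overline{\UP}$. The hypothesis and the ancillas are real vectors, so the output is the conjugate of the usual one. This wins the game with probability at least $\gamma$. Moreover, $\overline{\UP}$ is efficient whenever $\UP$ is, provided that any oracles are closed under conjugation.

It remains to show that the game can be hard for a clonable class. We use a variant of the cloning oracle of~\cite{NZ24} that is closed under conjugation. The power of conjugate queries in other tasks was shown in~\cite{Zha25,TWZ25}.

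Draw uniformly random orthonormal vectors $a_k,b_k\in\mathbb R^{2^{\lambda+2}}$ for $0\le k\le2^\lambda$, and put $\psi_k=(a_k+ib_k)/\sqrt2$. The vectors $\psi_k$ and $\bar\psi_k$ are then orthonormal. The class consists of the $\psi_k$ with $k\ge1$. The oracle provides $\mathsf{Prep}$, its conjugate, and $\mathsf{Clone}$, where
\begin{equation}
\mathsf{Prep}=\sum_{k\ge1}\proj k\otimes R_{\psi_k},\qquad\mathsf{Clone}=\prod_{k\ge0}D_{\psi_k}D_{\bar\psi_k},\qquad D_v=I-2\proj v\otimes\proj{\xi_v}.
\end{equation}
All three are self-inverse, and $\mathsf{Clone}$ is real. One query to $\mathsf{Clone}$ copies any $\psi_k$ perfectly.

\begin{theorem}[Formal Statement of Theorem~\ref{thm:conj-informal}]\label{thm:conj}
Averaged over this oracle, an adversary with $q\ge1$ queries and no oracle-dependent advice wins the conjugation game with probability $O(q^{3/2}2^{-\lambda/6})$.
\end{theorem}

\begin{proof}
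Exchange the names of $\psi_0$ and the challenge $\psi_k$. This preserves their joint distribution and $\mathsf{Clone}$. The challenge is now $\psi_0$, and the preparation oracles have been altered at one uniformly random key. In the run with the unaltered oracles, this key is independent of everything else. By the hybrid argument of~\cite{BBBV97}, undoing the alteration changes the winning probability by $O(q2^{-\lambda/2})$.

Reveal all $\psi_k$ with $k\ge1$ to the adversary. The real and imaginary parts of $\psi=\psi_0$ are then uniformly random, subject to being orthogonal and of equal norm, in a known real space of dimension $L=2^{\lambda+1}$. The only unknown oracles are $D_\psi$ and $D_{\bar\psi}$.

Let $p$ be the best winning probability with $q$ queries to $D_\psi$ alone. In a run from which $D_{\bar\psi}$ has been removed, the first register of each query has mean squared amplitude at most $p$ on $\bar\psi$. Otherwise the adversary could stop and output that register. So the hybrid argument shows that removing $D_{\bar\psi}$ costs at most $2q\sqrt p$.

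To bound $p$, implement $D_\psi$ from $M$ copies of $\psi\otimes\xi_\psi$. By Fact~\ref{fact:refl}, this costs at most $2q/\sqrt M$. The distribution of $\psi$ is invariant under phases, so Fact~\ref{fact:phase} produces the states $\xi_\psi$ from $M$ more copies of $\psi$. Hence $p\le2q/\sqrt M+F_{2M+1}$, where $F_t$ is the best winning probability with $t$ copies and no oracle.

We bound $F_t$ by the standard argument for group orbits; compare~\cite{HLVG26}. The vectors $\psi^{\otimes t}$ span the space of traceless symmetric tensors. This space is closed under conjugation and irreducible under the orthogonal group, and its dimension is
\begin{equation}
d_t=\frac{(2t+L-2)\,(t+L-3)!}{t!\,(L-2)!}.
\end{equation}
Let $Z\ge0$ be the Choi matrix of the adversary's channel on this space, taken in a real basis, so that $\tr Z=d_t$. The winning probability is $\Ex\bra{\bar\psi}^{\otimes(t+1)}Z\ket{\bar\psi}^{\otimes(t+1)}$. By Schur's lemma, $\Ex\proj{\bar\psi}^{\otimes(t+1)}\le I/d_{t+1}$. Therefore
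\begin{equation}
F_t\le\frac{d_t}{d_{t+1}}\le\frac{t+1}{t+L-2}.
\end{equation}
Taking $M=\lceil2^{2\lambda/3}\rceil$ gives $p=O(q2^{-\lambda/3})$. The total winning probability is at most $O(q2^{-\lambda/2})+2q\sqrt p+p$, as claimed.
\end{proof}

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:bph}]
We follow~\cite{BPH15}. Put $D=2^n$. Apply the channel to half of a maximally entangled state. Call the other half $R$ and the outputs $B_1,\dots,B_K$. We measure the outputs in order, obtaining $Y_1,\dots,Y_K$, in bases chosen as follows.

Let $\rho^y$ be the state conditioned on $Y_{<j}=y$. Expand
\begin{equation}
\Delta=\rho^y_{RB_j}-\rho^y_R\otimes\rho^y_{B_j}=\frac1D\sum_PP\otimes\Delta_P
\end{equation}
over the $D^2$ Pauli operators on $R$, where $\Delta_P=\tr_R[(P\otimes I)\Delta]$. Then $\norm\Delta_1\le D^2\max_P\norm{\Delta_P}_1$. Measure $B_j$ in an eigenbasis of a maximizing $\Delta_P$. The image of $\Delta$ under this measurement has trace norm at least $\norm{\Delta_P}_1$. With mutual information in nats, Pinsker's inequality gives
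\begin{equation}
\norm\Delta_1\le D^2\sqrt{2I(R:Y_j\mid Y_{<j}=y)}.
\end{equation}
By the chain rule, $\sum_jI(R:Y_j\mid Y_{<j})\le\ln D$. For uniformly random $j$, this yields $\Ex_{j,y}\norm\Delta_1\le D^2\sqrt{2\ln D/K}$.

The state $\Ex_{j,y}\rho^y_{RB_j}$ is the normalized Choi state of $\Phi$. The state $\Ex_{j,y}\rho^y_R\otimes\rho^y_{B_j}$ is the normalized Choi state of the channel $\mc F$ that measures the POVM $\{D\Pr[j,y](\rho^y_R)^{\mathsf T}\}_{j,y}$ and prepares $\rho^y_{B_j}$. The diamond norm is at most $D$ times the trace norm of the normalized Choi matrix. So $\norm{\Phi-\mc F}_\diamond\le D^3\sqrt{2\ln D/K}\le D^4/\sqrt K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:efficient}]
Encode a cell by a flag qubit and a register for $\mc K$, with $\ket\varnothing$ as the zero string. Before each of the first $q$ queries we have $N\le q-1$. The subspace on which $N$ minus the label projector is at most $q-1$ is invariant under $X$, and it lies within $N\le q$. We may therefore truncate the memory to at most $q$ nonempty cells.

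As in~\cite{Zha19}, store a basis state of the memory as a padded list of its nonempty cells, sorted by label. Consider the operation that exchanges cell $h$ with a work register, controlled on the label $h$, and does nothing if the list would overflow. It is an efficiently computable involution of the basis states, so it has an efficient reversible circuit.

For a preparer query, exchange the cell into an empty work register, apply $O$ if the flag is set, and exchange it back.

For a learner query, consider the following steps.
\begin{enumerate}
\item Check, using an ancilla, that the query register lies in $\mc H_0$.
\item Move its content into an empty work register, apply the circuit for $J$, and set the flag.
\item Prepare the uniform superposition of labels in the query register.
\item Exchange the work register with the addressed cell.
\end{enumerate}
The block of this unitary in which the check succeeds and the work register ends empty is exactly the truncated $A$. So the Hermitian operator $iX=\frac{i\pi}2(A-A^\dagger)$ has an efficient block-encoding with constant normalization. Given such a block-encoding, Hamiltonian simulation implements $e^{\pm X}$ with error $\eta/q$ using $O(\log(2q/\eta))$ calls to it and polynomially many further gates~\cite{GSLW19}. The errors of the $q$ queries add up to at most $\eta$.
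\end{proof}

\end{document}
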